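# A Short Proof of the Concentration Theorem for Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hsu and Verma showed that a random projection of a distribution with finite second moments is, with overwhelming probability, close on every ball to a fixed scale-mixture of Gaussians. We give a short elementary proof with explicit constants. Sample points are projected one at a time, and each turns out to be nearly a fresh draw from the mixture, given those before it. The argument needs no concentration inequality for Lipschitz functions, no smoothing, no estimate for spherical shells, and no grid of balls. It applies unchanged to other classes of finite VC dimension.

## 1 Introduction

Take a random vector $X \in \mathbb{R}^D$ with finite second moments, not identically zero, and an independent $d \times D$ matrix $\Theta$ of i.i.d. standard normals. For each value of $\Theta$, write $F_\Theta$ for the distribution of $\Theta X/\sqrt{D}$. A fixed vector $x$ has image $\Theta x/\sqrt D \sim N(0, (\|x\|^2/D) I_d)$, so the natural guess for $F_\Theta$ is

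$$\overline{F} = \int N(0,\sigma^2 I_d)\, \mu(d\sigma),$$

where $\mu$ is the distribution of $\|X\|/\sqrt{D}$.

The main result of Dasgupta, Hsu and Verma (2006, Theorem 11) is that this guess is accurate on all balls at once. Let $\lambda_{avg}$ and $\lambda_{max}$ be the average and largest eigenvalues of $\mathbb{E}[XX^T]$. If $0<\epsilon<1$ and $\sigma_\epsilon>0$ satisfies $\mu\{\sigma : \sigma < \sigma_\epsilon\} \le \epsilon$, then

$$\mathbb{P}_\Theta\left[\sup_{\text{balls } B} |F_\Theta(B) - \overline{F}(B)| > 2\epsilon\right] \le \left(\widetilde{O}\left(\frac{d^3}{\epsilon^3}\frac{\lambda_{avg}}{\sigma_\epsilon^2}\right)\right)^{d/2} \exp\left\{-\widetilde{\Omega}\left(\frac{\epsilon^4 D}{d}\cdot\frac{\sigma_\epsilon^2}{\lambda_{max}}\right)\right\}, \tag{1}$$

where the tildes hide factors logarithmic in $1/\epsilon$.

Their statement has $\epsilon$ where we have written $2\epsilon$. This involves a tacit rescaling of $\epsilon$, since their Corollaries 6 and 8 combine to give $3\epsilon$ for a single ball. Some rescaling is necessary: Section 2.2 shows that the factor cannot be exactly 1. We prove (1) with any fixed factor greater than 1. We also obtain the threshold $\epsilon$ itself when $\sigma_\epsilon$ is replaced by $\sigma_{\epsilon/2}$. The precise result is Theorem 7, which has neither the logarithms nor the factor $d^3$.

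The idea is to avoid looking at all of $\Theta$. The images of $m$ sample points reveal $\Theta$ only on a subspace of dimension at most $m$. A new sample point is usually almost orthogonal to that subspace, so its image comes mostly from the unseen part of $\Theta$. Its conditional distribution is therefore close to $\overline{F}$ in *total variation*, a distance that controls every measurable set, whatever its boundary.

### Implications

The only property of balls that we use is their VC dimension. For a class of VC dimension $v$, Theorem 6 gives discrepancy at most $2\epsilon$ with high probability once

$$D \ge \widetilde{\Omega}\left(\frac{dv}{\epsilon^4}\cdot\frac{\lambda_{max}}{\sigma_\epsilon^2}\right).$$

This covers half-spaces, boxes and ellipsoids. It also covers the Voronoi cells of $k$ centers, which are among the motivations of the original paper. That paper's assumption that $X$ has mean zero is not needed.

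### Previous work

Results on typical projections have mostly been obtained in two ways.

The first uses concentration of measure. It begins with Sudakov (1978) and includes Bobkov (2003) and Meckes (2012). The argument of Dasgupta, Hsu and Verma, the only earlier proof of (1) that we know, is of this kind. It smooths the indicator of a ball, applies Gaussian concentration, undoes the smoothing by bounding the Gaussian mass of a shell, takes a union bound over a grid of balls, and treats balls with distant centers separately. The shell estimate is its main technical lemma and is only sketched in the conference paper, which also omits the argument for distant centers. We use none of these five steps.

The second projects several independent copies of $X$ by the same matrix. Two copies suffice for weak convergence, as in Diaconis and Freedman (1984) and in Dümbgen and Zerial (2011), who trace the device to Hoeffding (1952). Reeves (2017) uses two copies to bound expected Wasserstein distances. Closest to our approach, Wee and Tatikonda (2023) use $2p$ copies and Stein's method to bound the $2p$th moment of the error for a fixed Lipschitz test function. These results do not give the exponential tail in (1).

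We follow the second approach, with standard ingredients. Sequences of vectors that stay far from the span of their predecessors appear in the projection theorems of Chakrabarti and Regev (2012) and Sharan, Sidford and Valiant (2019). Exchanging variables one at a time is the method of Lindeberg (1922), and comparing successive conditional distributions in total variation is familiar from Marton (1986). Lemma 5 is the symmetrization argument of Vapnik and Chervonenkis (1971), included for completeness. Our contribution is to observe that the one-step estimate of Lemma 3, compounded over a long sample, yields all of (1).

## 2 Examples

The first example shows the mechanism of the proof, and the second explains the factor 2 in (1). Section 3 does not depend on either.

### 2.1 The cross-polytope

Let $X$ be uniform on $\{\pm\sqrt{D}\,e_j : 1 \le j \le D\}$. Then $\overline{F} = N(0,I_d)$, while $F_\Theta$ is uniform on the columns of $\Theta$ and their negatives. Their total variation distance is 1.

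Now suppose we have seen only $i$ sample points and their images. With probability at least $1 - i/D$ the next point lies on a new axis, and its image is then exactly a fresh draw from $\overline{F}$. So the conditional distribution of the next image is within $i/D$ of $\overline F$.

These errors should not be added up. Once the sample is much larger than $\sqrt{D}$, some axis is very likely to repeat, and the joint distribution is far from a product. We will instead let each error contribute a factor close to 1 to an exponential moment.

### 2.2 A distribution with short vectors

Let $d=1$, $\epsilon = 1/2$ and $D > 16$. With probability $1/2$ set $X = e_1$, and otherwise draw $X$ uniformly from $\{-e_1 \pm \sqrt{D}\,e_j : 2 \le j \le D\}$. Then $X$ has mean zero, $\lambda_{max} = 1$, and $\sigma_\epsilon = 1$ is allowed. The right side of (1) is $e^{-\Omega(D)}$ for large $D$.

The images of $e_1$ and $-e_1 + \sqrt{D}\,e_2$ differ by a $N(0, 1+4/D)$ variable. With probability $\Omega(D^{-2})$, they therefore lie in a common open interval $B$ of length $D^{-2}$. The density of $\overline{F}$ is at most $\sqrt{D}$, so on this event

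$$F_\Theta(B) - \overline{F}(B) \ge \frac12 + \frac{1}{4D} - D^{-3/2} > \epsilon.$$

Thus (1) would be false with threshold exactly $\epsilon$ and the same $\sigma_\epsilon$.

## 3 Proof

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The total variation distance is $\mathrm{TV}(F,G) = \sup_S |F(S) - G(S)|$, with the supremum over Borel sets.

Fix a threshold $\tau > 0$, which plays the role of $\sigma_\epsilon$, and set

$$\eta = \mu\{\sigma : \sigma < \tau\}, \qquad n = \frac{D\tau^2}{\lambda_{max}}.$$

Let $U = X/\|X\|$ if $\|X\| \ge \tau\sqrt{D}$, and $U = 0$ otherwise. For any fixed matrix $M$ with $D$ columns,

$$\mathbb{E}\|MU\|^2 \le \frac{\mathbb{E}\|MX\|^2}{\tau^2 D} \le \frac{\|M\|^2}{n}. \tag{2}$$

Let $\mathcal{C}$ be a countable class of Borel subsets of $\mathbb{R}^d$ with VC dimension at most $v$. The quantity to be bounded is

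$$\mathrm{disc}(\Theta) = \sup_{B \in \mathcal{C}} |F_\Theta(B) - \overline{F}(B)|.$$

Countability serves only to make suprema measurable. For balls, take $\mathcal{C}$ to be the open balls with rational center and radius. The indicator of any open or closed ball is a pointwise limit of indicators of these, so $\mathrm{disc}(\Theta)$ is then the supremum over all balls.

### 3.2 Overview

We quote one counting result. Its first part is the Sauer–Shelah lemma (Sauer, 1972), and its second is due to Dudley (1979).

**Theorem 1 (Counting bound)** *A class of VC dimension at most $v$ cuts out at most $\sum_{j \le v}\binom{N}{j}$ subsets of any $N$ points. The balls of $\mathbb{R}^d$ have VC dimension $d+1$.*

Fix $0 < t \le 1/5$ and set $m = \lfloor t^2 n/d \rfloor$, so that $dm/n \le t^2$. Until Section 3.6, assume $m \ge 1$. We compare two samples of size $m$.

- The *projected sample* $Y$ has entries $Y_i = \Theta X_i/\sqrt{D}$, where the $X_i$ are i.i.d. copies of $X$, independent of $\Theta$.
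- The *ideal sample* $Z$ has i.i.d. entries $Z_i \sim \overline{F}$, independent of everything else.

Both are scored by

$$\Phi(y_1,\ldots,y_m) = \sup_{B \in \mathcal{C}} \left|\sum_{i=1}^m \mathbb{1}(y_i \in B) - m\overline{F}(B)\right|.$$

This function takes values in $[0,m]$, and altering one argument changes it by at most 1. The proof has four steps.

1. Given the earlier points, each $Y_i$ is close in distribution to $Z_i$.
2. Hence $\mathbb{E}\,e^{t\Phi(Y)}$ is not much larger than $\mathbb{E}\,e^{t\Phi(Z)}$.
3. The latter concerns an i.i.d. sample and is bounded by counting.
4. Jensen's inequality passes from $\Phi(Y)$ to $\mathrm{disc}(\Theta)$.

### 3.3 The next projected point

**Lemma 2** *For any $a \in \mathbb{R}^d$ and $0 \le \rho \le 1$,*

$$\mathrm{TV}\big(N(a,(1-\rho)I_d),\, N(0,I_d)\big) \le d\rho + \|a\|/2.$$

*Proof.* We may assume $\rho < 1$. The density of $N(a,I_d)$ is everywhere at least $(1-\rho)^{d/2}$ times that of $N(a,(1-\rho)I_d)$, so these two are within $1 - (1-\rho)^{d/2} \le d\rho$. The distance between $N(a,I_d)$ and $N(0,I_d)$ is attained on the half-space where the first density is larger. It equals $\mathbb{P}[|N(0,1)| \le \|a\|/2] \le \|a\|/2$. ∎

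Let $P_i$ be the orthogonal projection onto the span of $X_1,\ldots,X_i$, with $P_0 = 0$. Define the history $H_i$ and the event $A_i$ by

$$H_i = (X_1,\ldots,X_i,\Theta P_i), \qquad A_i = \{\|\Theta P_i\|^2 \le 9dm\}.$$

The history determines $Y_1,\ldots,Y_i$ and whether $A_i$ occurs. The event $A_0$ is certain, and $A_{i+1} \subseteq A_i$ because the spans increase.

Given $X_1,\ldots,X_m$, the variable $\|\Theta P_m\|^2$ is chi-squared with at most $dm$ degrees of freedom. Since $\mathbb{E}\,e^{\chi_k^2/4} = 2^{k/2}$, Markov's inequality gives

$$\mathbb{P}[A_m^c] \le 2^{dm/2} e^{-9dm/4} \le e^{-m}. \tag{3}$$

**Lemma 3** *For $0 \le i < m$, let $G_i$ be the conditional distribution of $Y_{i+1}$ given $H_i$. On the event $A_i$,*

$$\mathrm{TV}(G_i, \overline{F}) \le \eta + 2t.$$

*Proof.* Given the $X_j$'s, the matrices $\Theta P_i$ and $\Theta(I - P_i)$ are jointly Gaussian and uncorrelated, hence independent. Condition on $H_i$ and on $X_{i+1} = \sigma\sqrt{D}\,u$, where $\sigma \ge \tau$ and $\|u\| = 1$. Then

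$$Y_{i+1}/\sigma = \Theta P_i u + \Theta(I-P_i)u \;\sim\; N\big(\Theta P_i u,\ (1 - \|P_i u\|^2) I_d\big).$$

Total variation is unchanged by scaling. So by Lemma 2, this conditional distribution of $Y_{i+1}$ is within $d\|P_i u\|^2 + \|\Theta P_i u\|/2$ of $N(0,\sigma^2 I_d)$. When $\sigma < \tau$, we bound the distance by 1.

Now average over $X_{i+1}$, which is independent of $H_i$. The two distributions being compared average to $G_i$ and $\overline{F}$. Using (2), Cauchy–Schwarz and $\|P_i\|^2 \le m$, we find that on $A_i$,

$$\begin{aligned}
\mathrm{TV}(G_i,\overline{F}) &\le \eta + d\,\mathbb{E}_U\|P_i U\|^2 + \tfrac12\,\mathbb{E}_U\|\Theta P_i U\| \\
&\le \eta + \frac{dm}{n} + \frac12\sqrt{\frac{9dm}{n}} \\
&\le \eta + t^2 + \tfrac32 t \;\le\; \eta + 2t. \qquad ∎
\end{aligned}$$

### 3.4 Relating the projected sample to the ideal one

**Lemma 4** $\quad\mathbb{E}\,e^{t\Phi(Y)} \le 1 + e^{tm(\eta + 3t)}\,\mathbb{E}\,e^{t\Phi(Z)}.$

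*Proof.* Interpolate between the samples by setting

$$h_i = \mathbb{E}\left[\mathbb{1}(A_i)\, e^{t\Phi(Y_1,\ldots,Y_i,Z_{i+1},\ldots,Z_m)}\right].$$

Then $h_0 = \mathbb{E}\,e^{t\Phi(Z)}$. At the other end, $\Phi \le m$ and (3) give

$$\mathbb{E}\,e^{t\Phi(Y)} \le h_m + e^{tm}e^{-m} \le h_m + 1.$$

So it suffices to show that $h_{i+1} \le e^{t(\eta+3t)} h_i$ for $0 \le i < m$.

Condition on $H_i$, and define

$$g(y) = \mathbb{E}_Z\, e^{t\Phi(Y_1,\ldots,Y_i,\,y,\,Z_{i+2},\ldots,Z_m)}.$$

One argument changes $\Phi$ by at most 1, so $\sup g \le e^t \inf g$. Writing $\delta = \mathrm{TV}(G_i,\overline{F})$, we get

$$\int g\,dG_i \;\le\; \int g\,d\overline{F} + \delta\,(\sup g - \inf g) \;\le\; \big(1 + \delta(e^t - 1)\big)\int g\,d\overline{F}.$$

Since $e^t - 1 \le t + t^2$ and $\delta \le 1$, the last factor is at most $e^{t(\delta + t)}$. On $A_i$, Lemma 3 bounds this by $e^{t(\eta+3t)}$. As $A_{i+1} \subseteq A_i$,

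$$h_{i+1} \le \mathbb{E}\left[\mathbb{1}(A_i)\int g\,dG_i\right] \le e^{t(\eta+3t)}\,\mathbb{E}\left[\mathbb{1}(A_i)\int g\,d\overline{F}\right] = e^{t(\eta+3t)} h_i. \qquad ∎$$

### 3.5 The ideal sample

**Lemma 5** $\quad\mathbb{E}\,e^{t\Phi(Z)} \le 2\,(2/t)^{2v}\, e^{t^2 m}.$

*Proof.* Let $Z'$ be an independent copy of $Z$, and let $s_1,\ldots,s_m$ be independent uniform signs. By Jensen's inequality, and because exchanging $Z_i$ with $Z_i'$ preserves the joint distribution,

$$\mathbb{E}\,e^{t\Phi(Z)} \le \mathbb{E}\,\sup_{B \in \mathcal{C}}\, \exp\left(t\left|\sum_{i=1}^m s_i\big(\mathbb{1}(Z_i \in B) - \mathbb{1}(Z_i' \in B)\big)\right|\right).$$

Fix $Z$ and $Z'$. For a single $B$, the expectation over the signs is at most $2(\cosh t)^m \le 2e^{t^2m/2}$. Bound the supremum by a sum over the ways in which $\mathcal{C}$ cuts the $2m$ points. By Theorem 1, with $r = t^2/4 \le 1$, their number is at most

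$$\sum_{j \le v}\binom{2m}{j} \le r^{-v}(1+r)^{2m} \le (2/t)^{2v} e^{t^2m/2}. \qquad ∎$$

### 3.6 From the sample back to $F_\Theta$

**Theorem 6** *Suppose $X$ has finite second moments, and let $\mathcal{C}$ be a countable class of Borel sets with VC dimension at most $v$. For any $\tau > 0$ and $0 < \epsilon < 1$, with $\eta = \mu\{\sigma : \sigma < \tau\}$,*

$$\mathbb{P}_\Theta\left[\sup_{B \in \mathcal{C}} |F_\Theta(B) - \overline{F}(B)| > \eta + \epsilon\right] \le 4\left(\frac{10}{\epsilon}\right)^{2v} \exp\left\{-\frac{\epsilon^4 D}{625\,d}\cdot\frac{\tau^2}{\lambda_{max}}\right\}.$$

*Proof.* Take $t = \epsilon/5$. Given $\Theta$, each $Y_i$ has distribution $F_\Theta$, so $m\cdot\mathrm{disc}(\Theta) \le \mathbb{E}[\Phi(Y) \mid \Theta]$. Jensen's inequality and Lemmas 4 and 5 give

$$\mathbb{E}\,e^{tm\,\mathrm{disc}(\Theta)} \le \mathbb{E}\,e^{t\Phi(Y)} \le 3\,(2/t)^{2v} e^{tm(\eta+4t)}.$$

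By Markov's inequality,

$$\mathbb{P}[\mathrm{disc}(\Theta) > \eta + 5t] \le 3\,(2/t)^{2v} e^{-t^2 m}.$$

This also holds, trivially, when $m = 0$. To finish, use $m \ge t^2n/d - 1$ and $3e^{t^2} \le 4$. ∎

It remains to specialize to balls and write the bound in the form (1).

**Theorem 7** *Suppose $X$ has finite second moments. For any $\tau > 0$ and $0 < \epsilon < 1$, with $\eta = \mu\{\sigma : \sigma < \tau\}$,*

$$\mathbb{P}_\Theta\left[\sup_{\text{balls } B \subseteq \mathbb{R}^d} |F_\Theta(B) - \overline{F}(B)| > \eta + \epsilon\right] \le \left(\frac{400}{\epsilon^3}\cdot\frac{\lambda_{avg}}{\tau^2}\right)^{d/2} \exp\left\{-\frac{\epsilon^4 D}{2500\,d}\cdot\frac{\tau^2}{\lambda_{max}}\right\}.$$

*In particular, $\tau = \sigma_\epsilon$ gives (1).*

*Proof.* Call the probability $p$. It is zero unless $\eta + \epsilon < 1$, in which case

$$\lambda_{avg} = \mathbb{E}\|X\|^2/D \ge (1-\eta)\tau^2 \ge \epsilon\tau^2.$$

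Theorem 6 with $v = d+1 \le 2d$ gives $p \le (20/\epsilon)^{4d} e^{-\epsilon^4 n/(625d)}$. Since $p \le 1$,

$$p \le p^{1/4} \le (400/\epsilon^2)^{d/2}\, e^{-\epsilon^4 n/(2500d)}.$$

The claim follows because $1 \le \lambda_{avg}/(\epsilon\tau^2)$. ∎

Applying Theorem 7 with $\tau=\sigma_\epsilon$ and with $\alpha\epsilon$ in place of $\epsilon$, for any fixed $0<\alpha\le 1$, lowers the threshold in (1) to $(1+\alpha)\epsilon$. Applying it with $\tau = \sigma_{\epsilon/2}$ and with $\epsilon/2$ in place of $\epsilon$ gives threshold $\epsilon$.
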